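# The Attitude Command as a Control Input: Exact Limits of an Adaptive Geometric Tracking Control on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the choice of the attitude command can do to T. Lee's adaptive tracking controller on $\mathsf{SO}(3)$ in the absence of disturbances. The twelve-dimensional error dynamics obey the attitude kinematics and one scalar energy balance. We show that every curve of positive energy that satisfies these two relations is approximated by a closed-loop solution. The required command is arbitrarily close to any given one in attitude and angular velocity, but it depends on the curve and on the inertia $J$, and its angular acceleration may be large. The main consequence is an exact speed limit for adaptation. With damping gain $k_\Omega$, no command makes the tracking and estimation errors jointly decay faster than the exponential rate $k_\Omega\mathrm{tr}[J^{-1}]/12$ from a set of initial states of positive measure. Periodic commands approach this rate under an explicit condition, which holds for underdamped gains and for all sufficiently small cross-term gains. We also find the exact margin of the cross-term gain and two exact worst-case transients.

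## I. Introduction

Adaptive control allows a rigid body to follow an attitude command when its inertia matrix is unknown. Many such controllers are available, in terms of quaternions or rotation matrices (see, for example, [1]–[4]). The controller of Lee [5] is among the simplest. It combines proportional and derivative feedback on $\mathsf{SO}(3)$ with a matrix-valued update law for the inertia.

The guarantees for these controllers come from a Lyapunov function whose derivative does not involve the command. They hold for every bounded command, but they do not say how much the command matters. It is known that suitable periodic commands identify the inertia [3]. How fast can the best command do so, and how much harm can the worst command do?

Existing results address parts of this question for other models. The worst decay rate of a persistently excited gradient flow is known up to a dimensional constant [6], and model reference adaptive systems converge slowly from large initial errors [7]. Averaging relates the local stability of slow adaptation to positive realness [8]. Convergence can also be improved by changing the update law, as in [9]. We know of no description of all the motions that commands can produce in an adaptive attitude loop, or of its best convergence rate.

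In this paper, we regard the command as the input of the disturbance-free closed loop of [5]. Commands are smooth, and no common bound is placed on their angular acceleration. For every inertia matrix, we show that a small, fast loop in the commanded angular velocity can apply any rotation to the nine-dimensional vector formed by the augmented tracking error and the inertia error. Hence, at positive energy and up to approximation, the kinematics and the Lyapunov identity are the only constraints on a trajectory. This has three consequences.

- The supremum of the exponential convergence rates of periodic commands is exactly $k_\Omega\mathrm{tr}[J^{-1}]/12$, under the gain condition of Assumption 6. It does not depend on the adaptation gain.
- Every bounded command is tracked from every initial state, in the sense that both tracking error vectors vanish asymptotically, if and only if the cross-term gain $c$ is at most an explicit constant $c^*$. Above $c^*$, the loop is approximately controllable from every state of sufficiently large energy.
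- For $c\le c^*$ and zero initial tracking errors, the Lyapunov bounds on the peak augmented error and on the integral of the squared attitude error are exact.

The use of fast inputs to generate Lie brackets is classical [10]. The idea that oscillations can equalize decay rates, leaving the trace as the only obstruction, comes from vibrational control [11] and stabilization by noise [12]. Here the command rotates only nine of the twelve coordinates. The other three are handled with the energy balance and a theorem on matrix semigroups [13].

Section II recalls the model and the controller. Section III contains the results, and Section IV evaluates them for the quadrotor of [5].

## II. Adaptive Attitude Dynamics of a Rigid Body

The attitude $R\in\mathsf{SO}(3)$ and the body angular velocity $\Omega\in\mathbb R^3$ satisfy

$$J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega,$$

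where $\hat xv=x\times v$, and $\vee$ denotes the inverse of the hat map. The inertia $J$ is symmetric positive definite, with extreme eigenvalues $\lambda_m\le\lambda_M$. We write $\mathrm{sym}[X]=\frac12(X+X^T)$.

A *command* is a smooth curve $R_d(t)$ with $\dot R_d=R_d\hat\Omega_d$. It is *bounded* if $\Omega_d$ and $\dot\Omega_d$ are bounded, and *periodic* if $\Omega_d$ is periodic.

Let $Q=R_d^TR$, $w=Q^T\Omega_d$, and $G=\mathrm{diag}[g_1,g_2,g_3]$ with distinct positive entries. Define

$$\Psi=\tfrac12\mathrm{tr}[G(I-Q)],\qquad e_R=\tfrac12(GQ-Q^TG)^\vee,\qquad e_\Omega=\Omega-w.$$

By [5, Proposition 2],

$$\dot Q=Q\hat e_\Omega,\qquad \dot\Psi=e_R\cdot e_\Omega,\qquad \dot e_R=E(Q)e_\Omega,\tag{1}$$

where $E(Q)=\frac12(\mathrm{tr}[Q^TG]I-Q^TG)$. The matrix $H=E(I)$ is diagonal and positive definite, and $\mathrm{tr}[H]=\mathrm{tr}[G]$.

The critical points of $\Psi$ are $I$ and the three half-turns about the coordinate axes. They are nondegenerate, and $I$ is the only local minimum. Thus each solution of the gradient flow $\dot Q=-Q\hat e_R$ tends to a critical point in both time directions, and the basin of $I$ is open and dense.

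For positive gains $k_R,k_\Omega,k_J,c$, the controller of [5, Proposition 4] can be written as

$$u=-k_Re_R-k_\Omega e_\Omega+\Omega\times\bar J\Omega+\bar J\alpha_d,\qquad 
\dot{\bar J}=-k_J\,\mathrm{sym}[\alpha_de_A^T+\Omega(e_A\times\Omega)^T].$$

Here $e_A=e_\Omega+ce_R$ is the augmented error, $\alpha_d=w\times e_\Omega+Q^T\dot\Omega_d$, and the estimate $\bar J$ is symmetric. With $\tilde J=J-\bar J$, the closed loop consists of (1) and

$$J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega-\tilde J\alpha_d-\Omega\times\tilde J\Omega,\tag{2}$$

$$\dot{\tilde J}=k_J\,\mathrm{sym}[\alpha_de_A^T+\Omega(e_A\times\Omega)^T].\tag{3}$$

No upper bound on $c$ is assumed unless stated.

## III. The Attitude Command as a Control Input

### A. Energy Balance of the Error Dynamics

Let $\mathsf Y$ be the nine-dimensional space of pairs $y=(e_A,\tilde J)$. Give it the Euclidean norm $|\cdot|$ defined by

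$$\mathcal E=\tfrac12|y|^2=\tfrac12e_A\cdot Je_A+\tfrac1{2k_J}\|\tilde J\|_F^2.$$

We call $(Q,y)$ the state and $\mathcal E$ the energy. Define

$$\mathcal V=\mathcal E+(k_R+ck_\Omega)\Psi-\tfrac{c^2}2e_R\cdot Je_R,\qquad D(Q)=k_\Omega I-c\,\mathrm{sym}[JE(Q)].$$

The function $\mathcal V$ is the Lyapunov function of [5] plus $ck_\Omega\Psi$, a modification of the kind used in [2].

**Proposition 1.** For every command, solutions exist for all $t\ge0$ and satisfy

$$\dot Q=Q(e_A-ce_R)^\wedge,\qquad
\dot{\mathcal E}=-e_A\cdot\{k_Re_R+(k_\Omega I-cJE)(e_A-ce_R)\}.\tag{4}$$

Given the first equation, the second is equivalent to

$$\dot{\mathcal V}=-e_\Omega\cdot D(Q)e_\Omega-ck_R\|e_R\|^2.\tag{5}$$

*Proof.* From (1) and (2),

$$J\dot e_A=-k_Re_R-(k_\Omega I-cJE)e_\Omega-\tilde J\alpha_d-\Omega\times\tilde J\Omega.$$

From (3), $\mathrm{tr}[\tilde J\dot{\tilde J}]/k_J=e_A\cdot(\tilde J\alpha_d+\Omega\times\tilde J\Omega)$. These give (4). The derivative of $\mathcal V-\mathcal E$ is $(k_R+ck_\Omega)e_R\cdot e_\Omega-c^2e_R\cdot JEe_\Omega$, and adding it gives (5). Finally, $|\dot{\mathcal E}|\le C(1+\mathcal E)$ with $C$ independent of the command, which excludes finite escape. ∎

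**Definition 2.** A curve $(Q(t),y(t))$ on $[0,T]$, with $T>0$, is *admissible* if $y$ is piecewise continuous, $Q$ and $\mathcal E$ are continuous, $\mathcal E>0$, and (4) holds between the jumps of $y$. Jumps at $0$ and $T$ are allowed.

Admissible curves are easy to construct. A piecewise $C^1$ path $Q(t)$ and one value of $\mathcal E$ determine $e_A(t)$ and $\mathcal E(t)$ through (4). They extend to an admissible curve exactly when

$$\mathcal E>0,\qquad \tfrac12e_A\cdot Je_A\le\mathcal E,$$

since the remaining energy can be assigned to $\tilde J$. The end values of $y$ may be any points with the correct energies.

### B. Realization of Admissible Curves

The commanded acceleration enters the equation for $y$ only through the term $B_{Q^T\dot\Omega_d}\,y$, where

$$B_a(e_A,\tilde J)=\big(-J^{-1}\tilde Ja,\ k_J\,\mathrm{sym}[ae_A^T]\big),\qquad a\in\mathbb R^3.$$

Each $B_a$ is skew-symmetric on $\mathsf Y$. A *loop* is a smooth map $\gamma:[0,1]\to\mathbb R^3$ with compact support in $(0,1)$. Its *rotation* $\Phi_\gamma\in\mathsf{SO}(\mathsf Y)$ is the value at $\theta=1$ of the solution of $\Phi'=B_{\gamma'(\theta)}\Phi$, $\Phi(0)=I$.

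**Proposition 3.** For every $J$ and $k_J$:

(i) the maps $B_a$ generate the Lie algebra $\mathfrak{so}(\mathsf Y)\cong\mathfrak{so}(9)$;

(ii) for every $\varepsilon>0$, each element of $\mathsf{SO}(\mathsf Y)$ is the rotation of a loop with $\|\gamma\|<\varepsilon$.

*Proof.* Let $a_1,a_2,a_3$ be orthonormal eigenvectors of $J$ with eigenvalues $J_1\ge J_2\ge J_3$. Put $b_i=\sqrt{k_J/(2J_i)}$ and $B_i=B_{a_i}$. An orthonormal basis of $\mathsf Y$ is

$$p_i=(a_i/\sqrt{J_i},0),\qquad q_i=(0,\sqrt{k_J}\,a_ia_i^T),\qquad q_{ij}=q_{ji}=(0,\sqrt{2k_J}\,\mathrm{sym}[a_ia_j^T]),$$

with $i\ne j$. Write $(\xi\wedge\zeta)y=\langle\xi,y\rangle\zeta-\langle\zeta,y\rangle\xi$. Then

$$B_i=\sqrt2\,b_i\,p_i\wedge q_i+\sum_{j\ne i}b_j\,p_j\wedge q_{ij}.\tag{6}$$

Let $\mathfrak g$ be the generated Lie algebra. We use the identity $[X,\xi\wedge\zeta]=X\xi\wedge\zeta+\xi\wedge X\zeta$ for skew $X$.

Consider the action of $-\mathrm{ad}_{B_1}^2$ on the three terms of $B_2$. The terms $p_2\wedge q_2$ and $p_3\wedge q_{23}$ are eigenvectors with eigenvalues $b_2^2$ and $b_3^2$. The term $p_1\wedge q_{12}$ is a sum of eigenvectors with eigenvalues $(b_2\pm\sqrt2b_1)^2$. These differ from $b_2^2$, since $0<b_1\le b_2$. Projecting $B_2$ onto the eigenspace of $b_2^2$ therefore gives

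$$Z=\sqrt2\,p_2\wedge q_2+\chi\,p_3\wedge q_{23}\in\mathfrak g,\qquad \chi\in\{0,1\}.$$

Under $-\mathrm{ad}_Z^2$, the three terms of $B_1$ have eigenvalues $0,2,\chi$. Hence $p_2\wedge q_{12}\in\mathfrak g$.

For basis vectors $\xi,\zeta$, the operator $-\mathrm{ad}^2_{\xi\wedge\zeta}$ retains exactly the terms that share one vector with $\xi\wedge\zeta$. Applying this rule to $Z$ with $p_2\wedge q_{12}$ gives $p_2\wedge q_2\in\mathfrak g$.

Now suppose that $p_j\wedge q_j\in\mathfrak g$ and $i\ne j$. Apply the rule successively to $B_i$, $B_j$, $B_i$, each time with the term obtained last, and subtract known terms. This gives $p_j\wedge q_{ij}$, $p_i\wedge q_{ij}$, and $p_i\wedge q_i$ in turn. Thus all nine terms in (6) belong to $\mathfrak g$. They are the edges of a connected graph on the basis, so their brackets give all of $\mathfrak{so}(\mathsf Y)$. This shows (i).

For (ii), consider the vector fields $(a_i,B_i\Phi)$ on the connected manifold $\{\|\gamma\|<\varepsilon\}\times\mathsf{SO}(\mathsf Y)$. They are bracket generating, because $[\mathfrak g,\mathfrak g]=\mathfrak g$. By the Chow–Rashevskii theorem [10], finitely many of their integral curves, followed forward or backward, join $(0,I)$ to any $(0,\Phi)$. Reparametrize this path so that it is stationary near its corners and ends. Its first component is the required loop. ∎

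We can now prove the converse of Proposition 1.

**Proposition 4.** Let $(Q^*,y^*)$ be admissible on $[0,T]$, let $R_d^0$ be any command, and let $\varepsilon>0$. There is a command $R_d$ such that:

(i) $\Omega_d-\Omega_d^0$ has compact support in $(0,T)$, and both $\|R_d-R_d^0\|$ and $\|\Omega_d-\Omega_d^0\|$ are always less than $\varepsilon$;

(ii) the solution starting at $(Q^*(0),y^*(0))$ satisfies $\|Q-Q^*\|+|\mathcal E-\mathcal E^*|<\varepsilon$ on $[0,T]$;

(iii) this solution satisfies $|y-y^*|<\varepsilon$ at $t=T$, and on $[0,T]$ outside a set of measure less than $\varepsilon$.

*Proof.* First allow instantaneous rotations of $y$. Choose a partition $0=t_0<\dots<t_N=T$ that contains the jumps of $y^*$. At each $t_k$, reset $y$ to

$$\sqrt{\mathcal E(t_k)/\mathcal E^*(t_k)}\;y^*(t_k^+),$$

using $y^*(T)$ when $k=N$. Each reset preserves $\mathcal E$, so it is given by an element of $\mathsf{SO}(\mathsf Y)$. Between resets, follow the closed loop with the command $R_d^0$. By (4), the state remains in a compact set independent of the partition.

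Let $\eta(t)$ be the maximum of $\|Q-Q^*\|+|\mathcal E-\mathcal E^*|$ over $[0,t]$. Between resets, $\dot y$ is bounded and $y^*$ is uniformly continuous. Also $\min\mathcal E^*>0$. Therefore

$$|y(t)-y^*(t)|\le C\eta(t)+o(1),$$

uniformly as the mesh tends to zero. Both curves satisfy (4), whose right sides are locally Lipschitz in $(Q,y)$. Hence $\eta(t)\le C\int_0^t\eta+o(1)$. By Grönwall's inequality, the curve with resets converges to $(Q^*,y^*)$.

Fix a sufficiently fine partition. Represent the reset at $t_k$ by a loop $\gamma$ with $\|\gamma\|<\varepsilon$, and replace it by adding the pulse

$$Q(t_k)\,\gamma\big((t-t_k)/\tau\big),\qquad t_k\le t\le t_k+\tau,$$

to $\Omega_d^0$. The last pulse starts at $T-\tau$ instead. In the time $\theta=(t-t_k)/\tau$, the closed loop becomes

$$Q'=O(\tau),\qquad y'=B_{Q^TQ(t_k)\gamma'(\theta)}\,y+O(\tau).$$

The pulse therefore maps $(Q,y)$ to $(Q,\Phi_\gamma y)+O(\tau)$, uniformly on compact sets. There are finitely many pulses, so (ii) and (iii) follow for small $\tau$. With $R_d(0)=R_d^0(0)$, we also have $\|R_d-R_d^0\|\le\int\|\Omega_d-\Omega_d^0\|\,dt=O(\tau)$, which gives (i). ∎

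**Remark 5.** Proposition 3 depends on the particular update law of [5], and not only on its skew-symmetry. Suppose that $J=I$, and that the inertia error is written as $\mathrm{tr}[X]I-X$ and adapted in the Frobenius norm of $X$ with gain $2$. The acceleration $a$ then acts on $M=X+\hat e_A$ by $\dot M=-\hat aM-M\hat a$. This preserves all three singular values of $M$.

### C. The Fastest Rate of Adaptation

Write $Q=\exp\hat x$ and $z=(x,y)$. The linearization at $z=0$ has the form

$$\dot z=\big(A+B_{\dot\Omega_d}+O(\|\Omega_d\|^2)\big)z,\tag{7}$$

where $B_a$ and $\mathsf{SO}(\mathsf Y)$ act on $y$ only. The system $\dot z=Az$ is

$$\dot x=e_A-cHx,\qquad J\dot e_A=-FHx-(k_\Omega I-cJH)e_A,\qquad \dot{\tilde J}=0,\tag{8}$$

with $F=(k_R-ck_\Omega)I+c^2JH$. Its first two equations are equivalent to the asymptotically stable system $J\ddot x+k_\Omega\dot x+k_RHx=0$.

For a command of period $T$, define its *rate* $r(\Omega_d)$ by letting $e^{-r(\Omega_d)T}$ be the spectral radius of the monodromy matrix of (7). If the rate is positive, the nonlinear loop is locally exponentially stable with every smaller positive rate. Put

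$$r^*=\frac{k_\Omega\mathrm{tr}[J^{-1}]}{12},\qquad d=\frac{k_\Omega\mathrm{tr}[J^{-1}]-c\,\mathrm{tr}[G]}9,\qquad \nu=\lambda_{\min}(\mathrm{sym}[JH]).$$

Then $\mathrm{tr}[A]=-12r^*$. The average of $\Phi^{-1}A\Phi$ over $\mathsf{SO}(\mathsf Y)$ is $\bar A=\mathrm{diag}[-cH,-dI]$.

**Assumption 6.** The gains satisfy $\nu m^2-k_\Omega m+k_R>0$ for all $m\in[0,c]$.

This holds for every $c$ in the underdamped case $k_\Omega^2<4k_R\nu$. For arbitrary $J,k_R,k_\Omega$, it holds when $c$ is sufficiently small.

**Proposition 7.** Let $\varepsilon>0$.

(i) For every command, the initial states for which $\|e_R\|+|y|=O(e^{-rt})$ with some $r>r^*$ form a set of measure zero.

(ii) Under Assumption 6, the supremum of $r(\Omega_d)$ over periodic commands with $\|\Omega_d\|<\varepsilon$ equals $r^*$.

(iii) For any compact set of inertia matrices, a single periodic command with $\|\Omega_d\|<\varepsilon$ has $r(\Omega_d)>\min\{c\lambda_{\min}(H),d\}-\varepsilon$ for every $J$ in that set.

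*Proof.* (i) Use the variables $(Q,e_\Omega,\tilde J)$, with Haar measure on $\mathsf{SO}(3)$. The equations for $Q$ and $\tilde J$ contribute nothing to the divergence. The Jacobian of $\dot e_\Omega$ with respect to $e_\Omega$ is

$$J^{-1}\{-k_\Omega I-(\tilde J\hat w+\hat w\tilde J)+(\tilde J\Omega)^\wedge-\hat e_\Omega\tilde J\}.$$

The two middle terms in braces are skew. The divergence is therefore $-12r^*-\mathrm{tr}[J^{-1}\hat e_\Omega\tilde J]$.

Fix $C>0$ and $r>r^*$. Let $K$ be the set of initial states with $\|e_R\|+|y|\le Ce^{-rt}$ for all $t\geq0$. Along these solutions, the integral of $\mathrm{tr}[J^{-1}\hat e_\Omega\tilde J]$ is uniformly bounded. By Liouville's formula, the image of $K$ at time $t$ has volume at least $C_1e^{-12r^*t}\mathrm{vol}(K)$, with $C_1>0$. The zeros of $e_R$ are nondegenerate, so this volume is also $O(e^{-12rt})$. Thus $\mathrm{vol}(K)=0$. A countable union over $C$ and $r$ gives (i).

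(ii) The matrix in (7) has trace $-12r^*$, by the computation above. Hence $r(\Omega_d)\le r^*$.

For the converse, put $A_0=A+r^*I$. Let $\mathcal S\subset\mathsf{SL}(12,\mathbb R)$ be the semigroup generated by $\mathsf{SO}(\mathsf Y)$ and the matrices $e^{tA_0}$, $t\ge0$. We use the following theorem of San Martin and Tonelli [13]: *a subsemigroup of $\mathsf{SL}(n,\mathbb R)$ that has nonempty interior and acts transitively on $\mathbb{RP}^{n-1}$ is the whole group.*

*Step 1: $\mathcal S$ has nonempty interior.* By the accessibility theorem [10], it suffices to show that the Lie algebra $\mathfrak l$ generated by $A_0$ and $\mathfrak{so}(\mathsf Y)$ is $\mathfrak{sl}(12,\mathbb R)$. We first show that each of the two off-diagonal blocks of $A_0$ belongs to $\mathfrak l$.

Suppose that $D(I)\ne0$. The quadratic form of the $\mathsf Y$-block of $A$ is $-e_A\cdot D(I)e_A$, which is not a multiple of $|y|^2$. So $A_0$ has a nonzero component among the traceless symmetric maps of $\mathsf Y$. These form an irreducible $\mathfrak{so}(\mathsf Y)$-module that occurs once in $\mathfrak{sl}(12,\mathbb R)$. Hence $\mathfrak{sl}(\mathsf Y)\subset\mathfrak l$. Under $\mathfrak{sl}(\mathsf Y)$, the two spaces of off-diagonal blocks are the distinct isotypic components $\mathsf Y^3$ and $(\mathsf Y^*)^3$. The components of $A_0$ in them therefore lie in $\mathfrak l$.

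Suppose instead that $D(I)=0$. Then $9d=\mathrm{tr}[J^{-1}D(I)]=0$. The average $\bar A+r^*I$ belongs to $\mathfrak l$. So does the sum of the two off-diagonal blocks of $A_0$, which is an $\mathfrak{so}(\mathsf Y)$-isotypic component. The operator $\mathrm{ad}_{\bar A}$ has negative eigenvalues on upper blocks and positive eigenvalues on lower blocks. A polynomial in this operator separates them.

By Assumption 6 at $m=c$, the matrix $F$ is invertible. Thus both off-diagonal blocks in (8) have rank three. Since $\mathsf{SO}(\mathsf Y)$ linearly spans all maps of $\mathsf Y$, the conjugates of these blocks span all off-diagonal blocks. These generate $\mathfrak{sl}(12,\mathbb R)$.

*Step 2: every projective orbit of $\mathcal S$ is dense.* Let $\mathcal O$ be the closure of an orbit. It is invariant under $\mathcal S$. Since $F$ is invertible, the orbit contains a point with $y\ne0$, and after a rotation we have $\tilde J\ne0$. Under (8), $(x,e_A)$ then tends to zero while $\tilde J$ is constant. Using rotations again, we see that $\mathcal O$ contains every point with $x=0$.

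The linear counterpart of (4) has $e_R$ replaced by $v=Hx$ and $E$ replaced by $H$. The reset argument in the proof of Proposition 4 applies to it unchanged. It is therefore enough to reach each target with $x\ne0$ and $y\ne0$ by an admissible curve of this linear balance that starts at $x=0$. We construct the curve backward from the target.

If $\mathcal E<\frac{c^2}2v\cdot Jv$ at the target, define $m\in(0,c)$ by $\mathcal E=\frac12(c-m)^2v\cdot Jv$. Seek a curve with $e_A=(c-m(t))v$ and $\tilde J=0$. Substitution shows that the balance holds when

$$\dot x=-mv,\qquad \dot m\;v\cdot Jv=v\cdot(m^2JH-mk_\Omega I+k_RI)v.$$

The vector $v$ remains nonzero. By Assumption 6, $\dot m$ has a positive lower bound for $m\in[0,c]$. Backward in time, $m$ therefore reaches zero in finite time.

We may thus assume that $\mathcal E\ge\frac{c^2}2v\cdot Jv$. Continue backward with $x$ held fixed. Then $e_A=cv$ and $\dot{\mathcal E}=-ck_R\|v\|^2$, so the curve is admissible and its energy becomes arbitrarily large. At sufficiently large energy, the straight segment from $0$ to $x$, traversed in unit time, is also admissible. This completes the curve, and $\mathcal O=\mathbb{RP}^{11}$.

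*Step 3: construction of the command.* For any $\xi,\zeta\in\mathbb{RP}^{11}$, the dense set $\mathcal S\xi$ meets the nonempty open set $(\mathrm{int}\,\mathcal S)^{-1}\zeta$. So $\mathcal S$ is transitive, and $\mathcal S=\mathsf{SL}(12,\mathbb R)$. In particular, $e^{-A_0}\in\mathcal S$. Multiplying by $e^{A_0}$ gives an identity

$$\Phi_Ne^{t_NA}\cdots\Phi_1e^{t_1A}=e^{-r^*T}I,\qquad t_k\ge0,\quad T=\textstyle\sum_k t_k\ge1.$$

Realize each $e^{t_kA}$ by an interval on which $\Omega_d=0$. Realize each $\Phi_k$ by a pulse $\gamma_k(t/\tau)$ with $\|\gamma_k\|<\varepsilon$, and repeat the sequence periodically. As $\tau\to0$, the period tends to $T$ and the monodromy matrix tends to $e^{-r^*T}I$. This shows (ii).

(iii) For each $J$, Proposition 3 gives finitely many loops such that only multiples of the identity on $\mathsf Y$ commute with all of their rotations. This property is open in $J$. By compactness, one finite set of loops has it for all the given inertia matrices. Add the reversed loops and the zero loop to this set.

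Let $\mathcal PX$ be the mean of $\Phi_\gamma^{-1}X\Phi_\gamma$ over these loops. In the Hilbert–Schmidt inner product, $\mathcal P$ is self-adjoint with spectrum in $(-1,1]$. Its fixed matrices are those of the form $\mathrm{diag}[X_1,\lambda I]$. Hence $\|\mathcal P^nA-\bar A\|$ decreases to zero, uniformly in $J$ by Dini's theorem.

By the Lie product formula, $\exp(\mathcal P^nA)$ is a uniform limit of products of matrices $\Phi^{-1}e^{tA}\Phi$ of total time one. Each $\Phi$ and its inverse come from sequences of loops that do not depend on $J$. Replace these loops by pulses as in Step 3. The monodromy matrices then approach $e^{\bar A}$ uniformly, which shows (iii). ∎

**Remark 8.** Assumption 6 cannot be dropped. Let $JH=\nu I$ and $k_\Omega^2>4k_R\nu$. Take $c$ to be the smaller root of $\nu m^2-k_\Omega m+k_R$, which is the first value that the assumption excludes. Then $F=0$, and the subspace $y=0$ is invariant under (7) for every command. It contributes the three decay rates $cH_{ii}$. The twelve rates sum to $12r^*$, so

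$$r(\Omega_d)\le r^*-\tfrac c{12}\big(\lambda_{\max}(H)-\lambda_{\min}(H)\big)<r^*.$$

### D. Gain Margin and Worst-Case Transients

We now turn from the best command to the worst. Define

$$c^*=\frac{k_\Omega}{\max_{Q\in\mathsf{SO}(3),\,\|a\|=1}a\cdot JE(Q)a},\qquad c_0=\frac{k_\Omega}{\lambda_{\max}(\mathrm{sym}[JH])}\ \ge c^*.$$

Thus $c\le c^*$ exactly when $D(Q)$ is positive semidefinite for all $Q$. We use three kinds of admissible curves.

- *Coasting:* $e_A=0$. Then $\dot Q=-cQ\hat e_R$, and $\mathcal E$ is constant.
- *Holding:* $Q$ is constant. Then $\dot{\mathcal E}=-ck_R\|e_R\|^2$, which is allowed while $\mathcal E\ge\frac{c^2}2e_R\cdot Je_R$.
- *Hopping:* $Q$ follows a geodesic of unit duration between a critical point and a nearby attitude. For any given $\mathcal E>0$, a sufficiently short hop is admissible and changes $\mathcal E$ arbitrarily little.

**Proposition 9.** Suppose that $c\le c^*$.

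(i) The zero equilibrium is stable and all error trajectories are bounded. For a bounded command, $e_R,e_\Omega\to0$.

(ii) For a periodic command with $r(\Omega_d)>0$, every solution with $Q\to I$ converges to the zero equilibrium at every exponential rate below $r(\Omega_d)$.

(iii) If $Q(0)=I$ and $e_\Omega(0)=0$, then

$$\sup_{R_d}\,\sup_{t\ge0}\|e_A\|=\frac{\|\tilde J(0)\|_F}{\sqrt{k_J\lambda_m}},\qquad
\sup_{R_d}\int_0^\infty\|e_R\|^2dt=\frac{\|\tilde J(0)\|_F^2}{2ck_Rk_J}.$$

The suprema are unchanged if the commands must stay within any fixed $\varepsilon>0$ of a given command in attitude and angular velocity.

*Proof.* Along $\dot Q=-Q\hat e_R$, the function $ck_\Omega\Psi-\frac{c^2}2e_R\cdot Je_R$ has derivative $-c\,e_R\cdot De_R\le0$. Its limit, taken at a critical point, is nonnegative. The function is therefore nonnegative everywhere, and

$$\mathcal V\ge\mathcal E+k_R\Psi.\tag{9}$$

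By (5) and (9), we obtain stability, boundedness, and $e_R\in\mathcal L_2$. Since $\dot e_R$ is bounded, $e_R\to0$, and $Q$ converges to a critical point. For a bounded command, $\ddot Q$ is bounded, so Barbalat's lemma gives $e_\Omega\to0$. This shows (i).

For (ii), take any limit point of the states at multiples of the period. It generates a solution with $Q\equiv I$ and $e_\Omega\equiv0$. By (2) and (3), $\tilde J$ is constant on this solution and $\tilde J\dot\Omega_d+\Omega_d\times\tilde J\Omega_d=0$. It is thus a constant solution of (7), so it is zero. Local exponential stability completes the argument.

In (iii), the upper bounds follow from (5), (9), and $\mathcal V(0)=\|\tilde J(0)\|_F^2/(2k_J)$. For the lower bounds, assume that $\tilde J(0)\ne0$. Start with a constant admissible curve, and end it with a jump that puts all of the energy into $e_A$, along an eigenvector for $\lambda_m$. This attains the first bound.

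For the second bound, hop to an attitude $Q_1\ne I$ and hold until $\mathcal E=\frac{c^2}2e_R\cdot Je_R$. As $Q_1\to I$, the integral of $ck_R\|e_R\|^2$ during the hold tends to $\mathcal E(0)$. Proposition 4 approximates both curves by closed-loop solutions. ∎

**Proposition 10.** Suppose that $c>c^*$. There is a constant $\mathcal E_1\ge0$, which may be taken to be zero if $c>c_0$, with the following properties. For every initial state with $\mathcal E>\mathcal E_1$ and every $\varepsilon>0$:

(i) each nonempty open set of states is reached under some command with $\|\Omega_d\|<\varepsilon$;

(ii) there is a bounded command with $\|\Omega_d\|<\varepsilon$ for which $e_R$ does not tend to zero.

*Proof.* Choose $Q_1$ and a unit vector $a$ with $a\cdot D(Q_1)a=-2\beta<0$. Consider the closed path

$$Q(t)=Q_1\exp\big(h\kappa\sin(t/h)\,\hat a\big),\qquad 0\le t\le2\pi h.\tag{10}$$

On it, $e_\Omega=\kappa\cos(t/h)a$. By (5), for fixed $\kappa$ one circuit changes $\mathcal E$ by

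$$2\pi h\{\beta\kappa^2-ck_R\|e_R(Q_1)\|^2+O(h)\}.$$

Choose $\kappa$, and then $h$, to make this positive. At sufficiently large energy, (10) is admissible. So is every shortest geodesic traversed in unit time, and such a geodesic changes $\mathcal E$ by a bounded amount. Therefore, from any state above some energy $\mathcal E_1$, we can reach any attitude with arbitrarily large energy.

If $c>c_0$, we can take $Q_1=I$ and $\kappa$ arbitrarily small. Then (10) can be made admissible at any given positive energy. Moreover, $I$ can be reached from every state of positive energy. To do so, perturb a coasting path slightly so that it enters the basin of $I$, coast toward $I$, and hop. In this case we may take $\mathcal E_1=0$.

Now take a target with attitude $Q_f$ and energy $\mathcal E_f>0$. If $Q_f$ is not critical, coast backward from it to an attitude $Q_2$ with $0<\frac{c^2}2e_R\cdot Je_R<\mathcal E_f$. Reach $Q_2$ with large energy, hold until $\mathcal E=\mathcal E_f$, coast to $Q_f$, and jump to the target value of $y$. Such targets are dense. Proposition 4, applied with a fixed command $R_d^0$, gives (i).

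For (ii), choose a closed ball $K$ of states on which $\mathcal E>\mathcal E_1$ and $e_R\ne0$. By the above, each point of $K$ is steered into the interior of $K$ by some $\Omega_d$ with compact support in an interval $(0,T)$. The same $\Omega_d$ works for nearby points, so finitely many of them serve all of $K$. Steer the initial state into $K$, and then concatenate these inputs indefinitely. The resulting command is smooth and bounded, and the state returns to $K$ at arbitrarily large times. ∎

**Remark 11.** The margin does not depend on $k_R$ or $k_J$. Put $M_a=(a\cdot Ja)I-aa^TJ=-(Ja)^\wedge\hat a$. Then $a\cdot JE(Q)a=\frac12\mathrm{tr}[Q^TGM_a]$. Since $M_a$ is singular, the maximum of this trace over $\mathsf{SO}(3)$ is the sum $\|GM_a\|_*$ of the singular values. Using $\|M_a\|\le\lambda_M$ and $\mathrm{rank}\,M_a\le2$, we obtain

$$c^*=\frac{2k_\Omega}{\max_{\|a\|=1}\|GM_a\|_*}\ \ge\ \frac{2k_\Omega}{\lambda_M\max_{i\ne j}(g_i+g_j)}.$$

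Equality holds when the coordinate axis with the smallest $g_i$ is an eigenvector of $J$ for $\lambda_M$. The right side is thus the exact margin when only $\lambda_m$ and $\lambda_M$ are known, as in [5].

The constant $c_0$ is the threshold suggested by linearization, in the spirit of [8], and it can exceed the true margin. The gradient of $a\cdot JE(Q)a$ at $Q=I$ is $\frac12Ga\times Ja$. Hence $c^*<c_0$ whenever this vector is nonzero for a leading eigenvector $a$ of $\mathrm{sym}[JH]$.

## IV. Numerical Examples

We evaluate the formulas for the quadrotor model of [5], omitting its small products of inertia. In SI units,

$$J=10^{-2}\,\mathrm{diag}[1.059,\,1.059,\,1.005],\quad k_R=0.0424,\quad k_\Omega=0.0296,\quad k_J=0.1,\quad c=1.$$

The weights are not reported in [5], and we choose $G=\mathrm{diag}[0.9,1,1.1]$.

(i) *Rate.* Here $k_\Omega^2\approx8.8\times10^{-4}$ and $4k_R\nu\approx1.6\times10^{-3}$, so Assumption 6 holds for every $c$. The supremum of the rates is $r^*\approx0.711\ \mathrm{s}^{-1}$, or about $3.2$ seconds for each tenfold reduction of the errors. No increase of $k_J$ or of the excitation improves it. The command of Proposition 7(iii), which needs only a compact set containing $J$, guarantees about $0.615\ \mathrm{s}^{-1}$. With $c=0.74$, this becomes about $0.702\ \mathrm{s}^{-1}$.

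(ii) *Gain margin.* The sufficient condition of [5] allows $c$ up to about $1.32$. The exact margin is $c^*=c_0\approx2.66$. Above it, every state with $(e_A,\tilde J)\ne0$ can be steered into any nonempty open set.

(iii) *Transients.* Let $\bar J(0)=0.001I$, with zero initial tracking errors. The worst-case peak of $\|e_A\|$ is about $0.51$ rad/s, and the worst-case value of $\int\|e_R\|^2dt$ is about $0.031$ s. Both are approached by commands that stay arbitrarily close to hovering in attitude and angular velocity.

## V. Conclusion

We have described, up to approximation, the error trajectories of positive energy that commands can produce in the disturbance-free adaptive controller of [5]. They are the curves allowed by the attitude kinematics and one energy balance. This yields the exact gain margin, two exact transient bounds, and, under Assumption 6, the optimal convergence rate $k_\Omega\mathrm{tr}[J^{-1}]/12$. The commands that approach these limits may require large angular accelerations and control moments. The optimal rate under a prescribed acceleration bound, or when Assumption 6 fails, is not determined here.
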